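# Odd subdivisions of an edge can raise the lift-and-project rank arbitrarily late

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G_\ell$ be the graph obtained from $G$ by $\ell$ odd subdivisions of one edge. As $\ell$ grows, the Lovász–Schrijver $N_0$- and $N$-ranks of its fractional stable set polytope never decrease, and each increases at most once. The stable set polytope has essentially the same description for all $\ell\ge1$, which suggests that only the first subdivision can matter. We show that the increase can occur at any prescribed step. For every $L\ge 2$ there are a graph with $O(\log^2L)$ nodes, an edge and an integer $k$ such that both ranks of $G_\ell$ equal $k$ for $\ell\le L$ and $k+1$ for $\ell>L$. With $O(kL)$ nodes, $k$ may be any integer above an absolute constant.

*Keywords:* Odd subdivision; Lift-and-project rank; Stable set polytope

## 1. Introduction

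The operators $N_0$ and $N$ of Lovász and Schrijver [9], applied repeatedly to the fractional stable set polytope $\mathrm{FRAC}(G)$ of a graph $G$, reach the stable set polytope $\mathrm{STAB}(G)$ after finitely many steps. We write $N_\sharp$ for either operator, $N_\sharp^k(G)$ for the $k$-th relaxation, and $r_\sharp(G)$ for the number of steps needed, the *rank* of $G$. The two ranks satisfy $r(G)\le r_0(G)$.

The *odd subdivision* of an edge replaces it by a path of length three. Its effect on $\mathrm{STAB}(G)$ is well understood. Wolsey [12] showed how to lift facets through it. Mahjoub [10] showed that the two new nodes have equal coefficients in every facet other than the nonnegativity and edge inequalities. Consequently, once an edge has been subdivided, further subdivisions produce no essentially new facets (see Lemma 3.2). The critical facets of a given defect are also classified up to this operation [7].

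Less is known about ranks. Lipták and Tunçel [8] proved that an odd subdivision cannot lower $r_\sharp$. They found classes of graphs on which it preserves the rank, and an example in which it does not. Au and Tunçel extended the monotonicity to more general operations [2], and showed that the subdivision of a star can raise the rank of the semidefinite operator $N_+$ [4]. Aguilera, Escalante and Fekete [1] carried Wolsey's lifting over to $N_\sharp^k(G)$. They also noticed that Mahjoub's property fails there: a facet of an intermediate relaxation may give different coefficients to the two new nodes.

This last observation raises a question. If the relaxations distinguish the nodes of a subdivided edge, can they detect its length? Let $G_\ell$ be obtained by replacing a fixed edge of $G$ with a path of length $2\ell+1$. The sequence $r_\sharp(G_\ell)$ is nondecreasing and increases at most once. *How late can the increase come?* We know of no earlier example in which it comes after the first subdivision.

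We show that it can come at any prescribed step, for both operators at once (Theorem 6.1). The delay is not bounded in terms of the rank, and for graphs with $n$ nodes it can be as large as $2^{\Omega(\sqrt n)}$.

The mechanism is as follows. A disjunction on an inner node of the path yields an inequality that singles out that node. Averaging these inequalities along the path yields one with equal coefficients, but the gain is only of order $1/\ell$. We build a graph in which a facet needs a prescribed positive gain. Most of the work goes into showing that no other facet is harder.

Section 2 collects the tools, and Section 3 treats repeated subdivision in general. Section 4 derives the inequalities just described and illustrates them on a graph with nine nodes. Section 5 determines the ranks of our main family, and Section 6 draws the consequences.

## 2. Preliminaries

Graphs are simple. We write $\chi^X$ for the incidence vector of $X$, and $x(X)=\sum_{i\in X}x_i$. The graph $G\ominus i$ is obtained by deleting $i$ and its neighbors. A set of nodes is *complete* to another if all edges between them are present.

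### 2.1. The operators and their ranks

Let $N_\sharp^0(G)=\mathrm{FRAC}(G)$, the set of points of $[0,1]^V$ with $x_i+x_j\le1$ for every edge $[i,j]$. A point $x$ lies in $N_0^{k+1}(G)$ if there is a matrix $Y$ such that

- $Y\mathbf e_0=Y^{\mathrm T}\mathbf e_0=\operatorname{diag}(Y)=(1,x)$, and
- for each node $i$, both $Y\mathbf e_i$ and $Y(\mathbf e_0-\mathbf e_i)$ lie in the cone generated by $\{1\}\times N_0^k(G)$.

The sets $N^k(G)$ are defined in the same way with $Y$ symmetric.

Until Section 6, the *rank* of a graph means $r_0$ unless stated otherwise. The *rank* of an inequality is the least $k$ for which it is valid on $N_0^k(G)$. We use the following facts from [8,9] without further mention.

- Each point of $N_0^{k+1}(G)$ is a convex combination of points of $N_0^k(G)$ with $x_i\in\{0,1\}$. Using this fact is called *branching on $i$*.
- If $G'$ is an induced subgraph of $G$, then $r_\sharp(G')\le r_\sharp(G)$. An inequality valid for $\mathrm{STAB}(G)$ and supported on $G'$ has rank at most $r_0(G')$.
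- $r_\sharp(G)\le r_\sharp(G-i)+1$. The $N_\sharp$-rank of the union of two graphs sharing at most one node is the larger of their $N_\sharp$-ranks.
- Bipartite graphs have rank $0$, odd cycles have rank $1$, and $K_n$ has rank $n-2$ for $n\ge2$.

Our upper bounds use a form of the deletion–contraction lemma of [9].

**Lemma 2.1.** *Let $\pi$ be valid for $\mathrm{STAB}(G)$ and supported on an induced subgraph $G'$ containing $i$. If $G'\ominus i$ and the inequality obtained from $\pi$ by dropping the term in $x_i$ both have rank at most $k$, then $\pi$ has rank at most $k+1$.*

**Proof.** Branch on $i$, and let $x\in N_0^k(G)$. If $x_i=0$, then $\pi$ holds by hypothesis. If $x_i=1$, then $x$ vanishes on the neighbors of $i$, and its restriction to $G'\ominus i$ lies in $\mathrm{STAB}(G'\ominus i)$. Hence its restriction to $G'$ lies in $\mathrm{STAB}(G')$. □

Our lower bounds use the standard certificates for the Sherali–Adams hierarchy [6,11]. A *$p$-cell* is a family of stable sets defined by fixing the membership of at most $p$ nodes.

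**Lemma 2.2.** *Let $\nu$ be a real function on the stable sets of $G$ with positive total sum. If its sum over every $(k+2)$-cell is nonnegative, then $\sum_X\nu(X)\chi^X/\sum_X\nu(X)\in N^k(G)$.*

**Proof.** We show by induction, with no assumption on the total, that $\sum_X\nu(X)(1,\chi^X)$ lies in the cone generated by $\{1\}\times N^k(G)$. On stable sets, each of $x_i$, $1-x_i$ and, for an edge, $1-x_i-x_j$ is the indicator of a $2$-cell. This settles $k=0$.

For $k>0$, take $Y=\sum_X\nu(X)(1,\chi^X)(1,\chi^X)^{\mathrm T}$. Apply the inductive hypothesis to the restrictions of $\nu$ to the sets that contain $i$ and to those that do not. □

### 2.2. Substitution and stable set polytopes

For a graph $R$, let
$$\mathcal A(R)=\{g\ge\mathbf 0:\ g\cdot x\le1\text{ for all }x\in\mathrm{STAB}(R)\}.$$
We extend vectors by zeros when needed. To *substitute* $R$ for a node $q$ of a graph $H$ is to replace $q$ by a copy of $R$ complete to the neighbors of $q$.

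We use the following theorem of Chvátal [5]. Suppose $\mathrm{STAB}(H)$ is described by $x\ge\mathbf0$ and inequalities $a\cdot x\le b$ with $a\ge\mathbf0$. Then the stable set polytope after substitution is described by $x\ge\mathbf0$ and the same inequalities with $x_q$ replaced by $g\cdot x$, for all $g\in\mathcal A(R)$.

## 3. Repeated odd subdivision of an edge

Fix an edge $[u,v]$ of $G$. Let $G_\ell$ be obtained by replacing it with the path $P$ on the nodes $u=p_0,p_1,\dots,p_{2\ell+1}=v$. In particular, $G_0=G$.

**Lemma 3.1.** *For every $\ell\ge0$, $r_\sharp(G_\ell)\le r_\sharp(G_{\ell+1})\le r_\sharp(G)+1$.*

**Proof.** The first inequality is from [8]. For the second, $G_{\ell+1}-u$ is $G-u$ with a path attached at $v$, so its $N_\sharp$-rank is at most $r_\sharp(G)$. □

Write $y_j=x_{p_j}$. We add the slacks of the even and of the odd edges of $P$ separately:
$$s=\sum_{j\text{ even}}(1-y_j-y_{j+1}),\qquad t=\sum_{j\text{ odd}}(1-y_j-y_{j+1})=\ell-\sum_{j=1}^{2\ell}y_j,$$
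where $0\le j\le2\ell$. Then $s=1-x_u-x_v+t$. On $\mathrm{FRAC}(G_\ell)$ we have $s,t\ge0$ and, by telescoping,
$$y_j\ge x_u-t\qquad\text{for even }j.\tag{3.1}$$

If $w$ is a common neighbor of $u$ and $v$, put
$$\omega_w=s-x_w=1-x_u-x_v-x_w+t .$$
This is the slack of the odd cycle inequality for $P\cup\{w\}$, so $\omega_w\ge0$ has rank at most $1$.

The next lemma makes precise that $\mathrm{STAB}(G_\ell)$ has the same description for all $\ell\ge1$. Let $\mathcal P(G)$ be the convex hull of the pairs $(\chi^X,t)$, where $X$ is stable in $G-[u,v]$ and $t\ge\chi^X_u\chi^X_v$. This polyhedron is described by $x\ge\mathbf0$ and a finite list $\mathcal F(G)$ of inequalities
$$a\cdot x\le b+\beta t,\qquad a\ge\mathbf0,\quad\beta\ge0.\tag{3.2}$$

**Lemma 3.2.** *For $\ell\ge1$, $\mathrm{STAB}(G_\ell)$ is described by $x\ge\mathbf0$, the edge inequalities of $P$, and the inequalities in $\mathcal F(G)$ with $t=\ell-\sum_{j=1}^{2\ell}y_j$.*

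**Proof.** Stable sets of $G_\ell$ satisfy $t\ge x_ux_v$, so these inequalities are valid. By Mahjoub's result [10] (see also [1, Section 3]), any facet other than nonnegativity and the edge inequalities of $P$ has equal coefficients on consecutive inner nodes of $P$. It therefore has the form (3.2). Every stable set of $G-[u,v]$ extends to one of $G_\ell$ with $t=x_ux_v$. Hence the facet is valid for $\mathcal P(G)$ and follows from its description. □

We shall need some particular stable sets of $P$. Let $A$ consist of its even nodes and $B$ of its odd nodes. For $0\le j\le2\ell$, let
$$E_j=\{p_{j-1},p_{j-3},\dots\}\cup\{p_{j+2},p_{j+4},\dots\}.$$
On $A$, on $B$, and on $E_j$ with $j$ odd, we have $s=0$. For even $j$, the set $E_j$ avoids $u$ and $v$ and has $s=1$.

The set $E_j$ agrees with $A$ at $p_i$ exactly when $j$ is even and $j<i$, or $j$ is odd and $j\ge i$. There are $\ell$ or $\ell+1$ such indices, out of $2\ell+1$. Thus

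$$\text{at each node of $P$, at least $\ell$ of the $E_j$ agree with $A$, and at least $\ell$ agree with $B$.}\tag{3.3}$$

## 4. Attaching gadgets to the path

We define *gadgets* recursively. Each comes with an *order* $\rho\ge3$ and a *density* $\kappa\in[0,1]$.

- $K_\rho$ is a gadget of order $\rho$ and density $1$.
- $K_{\rho-1}$ is a gadget of order $\rho$ and density $0$.
- Let $n\ge2$, and let $R_1,\dots,R_n$ be gadgets of order $\rho-2$ and densities $\kappa_1,\dots,\kappa_n$. Substitute $R_i$ for $q_i$ in the odd cycle $c_0,q_1,c_1,\dots,q_n,c_n$. The result is a *composite* gadget of order $\rho$ and density $\frac1n\sum_i\kappa_i$. Its *parts* are the $R_i$ and the nodes $c_i$.

If $R$ is composite, Chvátal's theorem and the description of the stable set polytope of an odd cycle apply. They show that each $g\in\mathcal A(R)$ is dominated by a convex combination of two kinds of vectors. The first kind are members of $\mathcal A(R)$ supported on two consecutive parts. The second kind are the vectors
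$$\frac1n\Big(\mathbf e_{c_0}+\sum_{i=1}^n(g_i+\mathbf e_{c_i})\Big),\qquad g_i\in\mathcal A(R_i).\tag{4.1}$$

Define $g^R\in\mathcal A(R)$ to be the all-ones vector if $R$ is a clique, and the vector (4.1) with $g_i=g^{R_i}$ otherwise. A stable set $X$ of $R$ is *full* if $g^R(X)=1$. A *transversal* is a set of nodes meeting every full set.

**Lemma 4.1.** *Let $R$ be a gadget of order $\rho$ and density $\kappa$.*

1. *$r_0(R)\le\rho-2$. If $R$ is composite, then $R-c_0$ and the union of any two consecutive parts have rank at most $\rho-3$.*
2. *Every transversal has at least $\rho-1$ nodes. There is a stable set $J$ with $g^R(J)=\kappa$ that avoids all transversals with exactly $\rho-1$ nodes.*

**Proof.** Both statements are clear for cliques: take one node for $J$ in $K_\rho$, and $J=\emptyset$ in $K_{\rho-1}$. For composite $R$, where $\rho\ge5$, we use induction.

1. Two consecutive parts form either an edge or some $R_i$ with one more node, so their rank is at most $\rho-3$. The graph $R-c_0$ arises by substitution in a path, so each of its facets is supported on two consecutive parts. Restoring $c_0$ raises the rank by at most one.

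2. Let $Y$ be a transversal. Call a part $c_i$ *hit* if $c_i\in Y$, and a part $R_i$ *hit* if $Y$ contains a transversal of $R_i$. Every maximum stable set of the underlying cycle includes a hit part, since otherwise it would yield a full set avoiding $Y$.

   Any two nodes of an odd cycle are avoided by some maximum stable set, so at least three parts are hit. One of them is some $R_i$, because $\{q_1,\dots,q_n\}$ is a maximum stable set. Hence $|Y|\ge(\rho-3)+2$.

   Since $\rho-3\ge2$, equality forces $Y$ to consist of two nodes $c_j$ and a transversal of $R_i$ with $\rho-3$ nodes. We may therefore take for $J$ the union of the sets chosen in $R_1,\dots,R_n$. □

A gadget $R$ is *attached at $v,w$* in $G_\ell$ if $w$ is a common neighbor of $u$ and $v$, and $R$ is an induced subgraph, disjoint from $P\cup\{w\}$, that is complete to $\{v,w\}$ and has no other neighbor in $P$. Attachment at $u,w$ is defined symmetrically.

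**Lemma 4.2.** *Let $R$ be a gadget of order $\rho$ and density $\kappa$ attached at $v,w$. Let $g\in\mathcal A(R)$, and let $p_j$ be an even node of $P$. Then the following inequalities have ranks at most $\rho-2$, $\rho-1$ and $\rho$, respectively:*
$$g\cdot x\le1-(1-\kappa)x_w,\tag{4.2}$$
$$g\cdot x\le\kappa(y_j+3\omega_w)+(1-\kappa)(1-x_v-x_w),\tag{4.3}$$
$$g\cdot x\le1-x_v-x_w.\tag{4.4}$$

**Proof.** Inequality (4.4) is valid and supported on $R\cup\{v,w\}$, so Lemma 4.1 gives its bound.

We treat the other two together. Put
$$(\eta_1,\eta_0,\delta)=(1,\ 1-x_w,\ 0)\quad\text{or}\quad(y_j+3\omega_w,\ 1-x_v-x_w,\ 1).$$
We must show that $g\cdot x\le\kappa\eta_1+(1-\kappa)\eta_0$ has rank at most $\rho-2+\delta$. By (3.1),
$$1-x_v-x_w=x_u-t+\omega_w\le y_j+\omega_w.\tag{4.5}$$
So in both cases $\eta_1\ge\eta_0\ge0$ on $N_0^1(G_\ell)$. Also $\eta_0=1$ on stable sets meeting $R$. Hence the inequality is valid for $\mathrm{STAB}(G_\ell)$, even with any number in $[0,1]$ in place of $\kappa$.

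If $R=K_{\rho-1}$, it suffices to note that $x(R)\le\eta_0$ is a clique inequality on $\rho+\delta$ nodes.

Let $R=K_\rho$. For $\delta=0$, use the clique inequality of $R$. For $\delta=1$, branch on $p_j$ and consider $x\in N_0^{\rho-2}(G_\ell)$. If $y_j=1$, then $x(R)\le1\le\eta_1$. If $y_j=0$, split $R$ into three sets of at most $\rho-2$ nodes. Each forms with $v,w$ a clique of at most $\rho$ nodes. By (4.5), $x(R)\le3\eta_0\le3\omega_w=\eta_1$.

Now let $R$ be composite. If $g$ is supported on two consecutive parts, then $g\cdot x\le\eta_0$ involves only $1+\delta$ further nodes. By Lemma 4.1 its rank is at most $\rho-2+\delta$, which suffices.

It remains to consider $g$ as in (4.1). By induction, $g_i\cdot x\le\kappa_i\eta_1+(1-\kappa_i)\eta_0$ has rank at most $\rho-4+\delta$. Apply Lemma 2.1 to $c_i$, with $G'$ induced by $P\cup R_i\cup\{w,c_i\}$. Since $G'\ominus c_i$ is a path,
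$$g_i\cdot x+x_{c_i}\le\kappa_i\eta_1+(1-\kappa_i)\eta_0$$
has rank at most $\rho-3+\delta$. Average over $i$ and apply Lemma 2.1 to $c_0$, with $G'$ induced by $P\cup R\cup\{w\}$. Here $G'\ominus c_0$ is the disjoint union of a path and an induced subgraph of $R-c_0$, so its rank is at most $\rho-3$. □

Inequality (4.3) singles out one node of the path. Averaging brings in the length.

**Lemma 4.3.** *Let $R^+$ and $R^-$ be gadgets of order $\rho$ and density $\kappa\ge\frac12$, attached at $v,w$ and at $u,w$, respectively. For $g^\pm\in\mathcal A(R^\pm)$, the inequality*
$$g^+\cdot x+g^-\cdot x\le1-(1-\theta_\ell)x_w+6\omega_w,\qquad\theta_\ell=\frac{(2\kappa-1)\ell}{\ell+1},$$
*has rank at most $\rho-1$.*

**Proof.** Reversing $P$ exchanges its even and odd nodes and preserves $s$ and $t$. Adding (4.3) to its mirror image gives, for $j$ even and $j'$ odd,
$$g^+\cdot x+g^-\cdot x\le\kappa(y_j+y_{j'})+6\kappa\omega_w+(1-\kappa)(2-x_u-x_v-2x_w).$$
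Give weight $(1-\kappa)/\kappa$ to the pair $(0,2\ell+1)$. Spread the remaining weight $(2\kappa-1)/\kappa$ evenly over the $\ell+1$ pairs $(j,j+1)$ with $j$ even. The right-hand side becomes
$$(2\kappa-1)\Big(1-\frac{s}{\ell+1}\Big)+2(1-\kappa)(1-x_w)+6\kappa\omega_w .$$
The result follows from $s-x_w=\omega_w\ge0$. □

The dependence on $\ell$ is already visible at the second step on a small graph. We write $[X]$ for the function equal to $1$ at the stable set $X$ and $0$ elsewhere.

**Proposition 4.4.** *Let $G$ consist of a triangle $u,v,w$ and two disjoint triangles $R^+,R^-$, attached at $v,w$ and at $u,w$, with no edges between $R^+$ and $R^-$. Then*
$$x(R^+)+x(R^-)+\gamma x_w\le1+6\omega_w$$
*is valid for $N_\sharp^2(G_\ell)$ if and only if $\gamma\le1/(\ell+1)$.*

**Proof.** Sufficiency is Lemma 4.3 with $\rho=3$ and $\kappa=1$.

For necessity, call the sets $A\cup\{q\}$ with $q\in R^+$ and $B\cup\{q\}$ with $q\in R^-$ *heavy*. Let
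$$\nu=2\ell\sum_{X\text{ heavy}}[X]-\ell[A]-\ell[B]+\sum_{j\text{ even}}[E_j\cup\{w\}]+\sum_{j\text{ odd}}[E_j].$$
A cell containing a heavy set has nonnegative sum. A $4$-cell containing $A$ and no heavy set must fix the three nodes of $R^+$ and one node of $P$. It excludes $B$, so its sum is nonnegative by (3.3). The same argument applies to $B$.

Lemma 2.2 now gives a point of $N^2(G_\ell)$. All the sets used have $\omega_w=0$, and the $\nu$-weighted sum of the slacks is $1-\gamma(\ell+1)$. □

## 5. Graphs whose rank increases late

Proposition 4.4 concerns inequalities that are not facets of the stable set polytope. To affect the rank of a graph, we add more structure.

Let $H$ be the graph formed by

- an edge $[u,v]$;
- a stable set $W=\{w_1,\dots,w_{49}\}$, complete to $\{u,v\}$;
- two nonadjacent nodes $q^+,q^-$, where $q^+$ is complete to $W\cup\{v\}$ and $q^-$ to $W\cup\{u\}$;
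- a $5$-cycle $Z$ with a distinguished node $z$, where $Z-z$ is complete to $W$;
- a clique $\{d_1,\dots,d_{49}\}$, with the edges $[d_i,w_i]$.

In addition, the three sets $\{q^+,q^-\}$, $Z$ and $\{d_1,\dots,d_{49}\}$ are pairwise complete. There are no other edges.

A *state* is a subset of $W$ or of $\{u,v\}$. Given an inequality (3.2) in $\mathcal F(H)$ and a state $X$, put
$$\phi(X)=b-a(X)+\beta\chi^X_u\chi^X_v .$$
By the definition of $\mathcal P(H)$,
$$a(Y)\le\phi(X)\quad\text{for each stable set $Y$ of $H-(W\cup\{u,v\})$ with no neighbor in $X$.}\tag{5.1}$$
Since $\mathcal F(H)$ is finite, we may fix an integer $M\ge52$ such that, for all its inequalities, all states $X$ and all $i$,
$$a_{d_i}<\phi(X)\quad\Longrightarrow\quad a_{d_i}\le(1-52/M)\,\phi(X).\tag{5.2}$$
The number $M$ is an absolute constant. Put $m=49M$.

For the rest of this section, $R$ is a gadget of order $\rho$ and density $\frac34<\kappa\le\frac78$. It is composite, so $\rho\ge5$. Let $G$ be obtained from $H$ by substituting copies $R^\pm$ of $R$ for $q^\pm$, and a clique $T_i$ of $M$ nodes for each $d_i$. Set
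$$T=T_1\cup\dots\cup T_{49},\qquad k^*=m+\rho+2 .$$

We begin with the lower bounds. As in [3], we perturb a sum of tight stable sets by giving negative weight to non-tight ones.

**Lemma 5.1.** *For every $\ell\ge0$, the $N$-rank satisfies $r(G_\ell)\ge k^*$. If $(4\kappa-3)\ell>1$, then $r(G_\ell)\ge k^*+1$.*

**Proof.** We first check that
$$x(T)+\tfrac12x(Z)+g^{R^+}\!\cdot x+g^{R^-}\!\cdot x\le1+24s-\tfrac12x(W)\tag{5.3}$$
is valid for $\mathrm{STAB}(G_\ell)$. Stable sets avoiding $u$ and $v$ have $s\ge1$. There are three cases.

- The set misses $W$. The left side is at most $1$ unless both gadgets are met. In that case it is at most $2$, and $s\ge1$.
- The set contains between $1$ and $48$ nodes of $W$. The left side is at most $1$ and the right side is at least $1$.
- The set contains $W$. Only $z$ can contribute to the left side, and the right side is at least $\frac12$.

Call $A\cup Y$ *heavy* if $Y$ is a single node of $T$, a stable pair in $Z$, or a full set of $R^+$. Define heavy sets $B\cup Y$ in the same way using $R^-$. Heavy sets are tight for (5.3). With $J^\pm\subseteq R^\pm$ as in Lemma 4.1, define
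$$\nu_1=\sum_{X\text{ heavy}}[X]+[A\cup J^+]-[A],$$
$$\begin{aligned}\nu_2={}&2\ell\sum_{X\text{ heavy}}[X]+\ell\big([A\cup J^+]-[A]\big)+\ell\big([B\cup J^-]-[B]\big)\\&+\sum_{j\text{ even}}[E_j\cup W]+\sum_{j\text{ odd}}[E_j].\end{aligned}$$

We claim that $\nu_1$ has nonnegative sum on every $(k^*+1)$-cell, and $\nu_2$ on every $(k^*+2)$-cell. This is clear for cells containing a heavy set, and for cells containing neither $A$ nor $B$. By symmetry, it suffices to consider a $(k^*+2)$-cell $Q$ containing $A$ and no heavy set.

The cell $Q$ fixes to zero all of $T$, at least three nodes of $Z$, and a transversal of $R^+$. These are at least $m+3+(\rho-1)=k^*$ nodes. At most two other nodes are fixed, too few for a transversal of $R^-$. Since $Q$ excludes the heavy sets containing $B$, it must fix a node of $P$. In particular, $B\notin Q$.

If $A\cup J^+\in Q$, its weight cancels that of $A$. Otherwise the fixed nodes of $R^+$ meet $J^+$, so there are at least $\rho$ of them. Then $Q$ fixes exactly $k^*+2$ nodes, one of them in $P$ and none in $W$. This case concerns only $\nu_2$, and by (3.3) its last two sums contribute at least $\ell$. The claim follows.

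By Lemma 2.2, $\nu_1$ and $\nu_2$ give points of $N^{k^*-1}(G_\ell)$ and $N^{k^*}(G_\ell)$, respectively. The weighted sum of the slacks in (5.3) is $-\kappa<0$ for $\nu_1$. For $\nu_2$ it is
$$-2\kappa\ell+\frac{\ell+1}2+\ell=\frac{1-(4\kappa-3)\ell}{2},$$
which is negative when $(4\kappa-3)\ell>1$. □

For the upper bound, we first deal with the pentagon $Z$. Fix $w\in W$ and write
$$\psi_{\theta,\lambda}=1-(1-\theta)x_w+\lambda\omega_w\qquad(\theta,\lambda\ge0).$$

**Lemma 5.2.** *Let $f\ge\mathbf0$ be supported on $R^+\cup R^-$, and suppose $f\cdot x\le\psi_{\theta,\lambda}$ has rank at most $k$, where $k\ge1$. If $h\in\mathcal A(Z)$ and $h_z\le\theta$, then $h\cdot x+f\cdot x\le\psi_{\theta,\lambda}$ has rank at most $k+3$. If $h_z=0$, its rank is at most $k+2$.*

**Proof.** The inequality is valid for every such $h$. Indeed, a stable set meeting $Z$ misses both gadgets. If it avoids $w$, then $\psi_{\theta,\lambda}\ge1$. If it contains $w$, then it meets $Z$ only in $z$, and $\psi_{\theta,\lambda}\ge\theta$.

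If $h_z=0$, then $h$ is dominated by a convex combination of incidence vectors of edges of the path $Z-z$. For such an edge, apply Lemma 2.1 to its two ends in turn, with $G'$ induced by the edge and $P\cup R^+\cup R^-\cup\{w\}$. Each time, $G'\ominus i=P$. This gives the bound $k+2$.

For general $h$, apply Lemma 2.1 once more to $z$, with all of $Z$ included in $G'$. The graph $G'\ominus z$ becomes bipartite when $w$ is deleted, so it has rank at most $1$. □

**Lemma 5.3.** *Suppose $(4\kappa-3)\ell\le1$. Let $h\in\mathcal A(Z)$, $g^\pm\in\mathcal A(R^\pm)$ and $0\le\mu^\pm\le1$. If*
$$\theta\ge h_z\qquad\text{and}\qquad\lambda\ge\max\{0,\ \mu^++\mu^--1,\ 48(1-\theta)\},$$
*then the inequality*
$$h\cdot x+\mu^+g^+\cdot x+\mu^-g^-\cdot x\le\psi_{\theta,\lambda}\tag{5.4}$$
*has rank at most $\rho+2$.*

**Proof.** We distinguish three ranges of $\theta$.

*Case 1: $\theta\ge\kappa$.* By (4.2) and Lemma 5.2, the two inequalities
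$$h\cdot x+g^\pm\cdot x\le\psi_{\theta,0}\tag{5.5}$$
have rank at most $\rho+1$. We claim that
$$h\cdot x+g^+\cdot x+g^-\cdot x\le\psi_{\theta,1}\tag{5.6}$$
has rank at most $\rho+2$. Branch on $u$. If $x_u=1$, then $x$ vanishes on $R^-$, and (5.5) for $g^+$ applies. If $x_u=0$, then (4.4) gives $g^+\cdot x\le1-x_v-x_w\le\omega_w$, and we add (5.5) for $g^-$. This proves the claim.

Increasing $\mu^+$ if necessary, we may assume $\mu^++\mu^-\ge1$. Combine (5.5) for $g^+$, (5.5) for $g^-$ and (5.6) with weights $1-\mu^-$, $1-\mu^+$ and $\mu^++\mu^--1$. Together with $\omega_w\ge0$, this gives (5.4).

In the other two cases $\theta<\kappa\le\frac78$, so $\lambda\ge6$. It then suffices to treat $\mu^+=\mu^-=1$. The hypothesis on $\ell$ is equivalent to $\theta_\ell\le\frac12$. So by Lemma 4.3,
$$g^+\cdot x+g^-\cdot x\le\psi_{1/2,\lambda}\tag{5.7}$$
has rank at most $\rho-1$.

*Case 2: $\frac12\le\theta<\kappa$.* Since $\psi_{1/2,\lambda}\le\psi_{\theta,\lambda}$, the result follows from (5.7) and Lemma 5.2.

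*Case 3: $\theta<\frac12$.* The vertices of $\mathcal A(Z)$ are $\mathbf0$, the incidence vectors of nodes and edges, and $(\frac12,\dots,\frac12)$. When $h$ is written as a convex combination of them, those with nonzero $z$-coordinate have total weight at most $2h_z\le2\theta$. Therefore
$$h=2\theta h'+(1-2\theta)h'',\qquad h',h''\in\mathcal A(Z),\quad h'_z\le\tfrac12,\quad h''_z=0 .$$
By (5.7) and Lemma 5.2, the inequality $(h'+g^++g^-)\cdot x\le\psi_{1/2,\lambda}$ has rank at most $\rho+2$.

By (4.4) and its mirror image, on $N_0^\rho(G_\ell)$ we have
$$g^+\cdot x+g^-\cdot x\le1-x_w+\omega_w-t\le\psi_{0,\lambda}.$$
By the last statement of Lemma 5.2, $(h''+g^++g^-)\cdot x\le\psi_{0,\lambda}$ also has rank at most $\rho+2$. Combining the two inequalities with weights $2\theta$ and $1-2\theta$ gives (5.4). □

We can now bound the ranks of all facets.

**Lemma 5.4.** *If $\ell\ge1$ and $(4\kappa-3)\ell\le1$, then $r_0(G_\ell)\le k^*$.*

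**Proof.** By Lemma 3.2 for $H$ and Chvátal's theorem, it suffices to consider an inequality $\pi$ obtained from a member (3.2) of $\mathcal F(H)$ by replacing $x_{d_i}$ with $x(T_i)$ and $x_{q^\pm}$ with $g^\pm\cdot x$, where $g^\pm\in\mathcal A(R^\pm)$.

Let $\Gamma=T\cup Z\cup R^+\cup R^-$. For a state $X$, let $F_X$ be the face of $\mathrm{FRAC}(G_\ell)$ on which $x$ agrees with $\chi^X$ on $W\cup\{u,v\}$. Any other $0$–$1$ assignment to these $51$ nodes violates an edge inequality.

Let $\pi_X$ be the inequality with right-hand side $\phi(X)$ that keeps only the terms of $\pi$ on the nodes of $\Gamma$ with no neighbor in $X$. It is valid by (5.1). It implies $\pi$ on $F_X$, because $t\ge x_ux_v$ there.

Call $X$ *loose* if it meets $W$ or if $a_{d_i}<\phi(X)$ for some $i$.

*Step 1. If $X$ is loose, then $\pi_X$ has rank at most $k^*-51$.*

Deleting $52$ nodes of $T$ from $\Gamma$ leaves a graph of rank at most
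$$(m-52)+5+(\rho-2)=k^*-51.$$
If $w_i\in X$, then $\pi_X$ omits all of $T_i$, and we are done.

Otherwise choose $i$ with $a_{d_i}<\phi(X)$. In $\pi_X$, replace $a_{d_i}x(T_i)$ by $\phi(X)x(T')$, where $T'\subseteq T_i$ has $M-52$ nodes. The new inequality is valid, since each node of $T_i$ is adjacent to all other nodes of $\Gamma$. Its rank is at most $k^*-51$. By (5.2), the average over all choices of $T'$ implies $\pi_X$.

*Step 2. The inequality $\pi$ holds at all points of $N_0^{k^*-1}(G_\ell)$ with $x_u=1$.*

Such points vanish on $W\cup R^-$. If $\{u\}$ is loose, branch on $v$. Step 1 handles $F_{\{u\}}$. The inequality $\pi_{\{u,v\}}$ is supported on $T\cup Z$, which has rank at most $m+1\le k^*-2$.

If $\{u\}$ is not loose, then (5.1) gives $\phi(\{u\})=a_{d_1}\le\phi(\{u,v\})$. This says that $\beta\ge a_v$. Since $t\ge x_v$ when $x_u=1$, the inequality $\pi$ follows from $\pi_{\{u\}}$, which is supported on $T\cup Z\cup R^+$.

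By Chvátal's theorem, each facet for $(Z-z)\cup R^+$ is supported on $R^+$ and an edge of $Z-z$. That graph therefore has rank at most $\rho$. Hence $\pi_{\{u\}}$ has rank at most $m+1+\rho=k^*-1$.

*Step 3. If $\{u\}$ or $\{v\}$ is loose, then $\pi$ has rank at most $k^*$.*

By symmetry, assume that $\{v\}$ is loose. Since $\phi(\emptyset)\ge\phi(\{v\})$, every state avoiding $u$ is loose. Branching on the $50$ nodes of $W\cup\{v\}$ and using Step 1, we see that $\pi$ holds at all points of $N_0^{k^*-1}(G_\ell)$ with $x_u=0$. Now use Step 2 and branch on $u$.

*Step 4. If neither $\{u\}$ nor $\{v\}$ is loose, then $\pi$ has rank at most $k^*$.*

Here $a_{d_i}=\phi(\{u\})=\phi(\{v\})$ for all $i$. The graph induced by $P\cup W$ has rank at most $1$, since deleting $u$ leaves a tree. If the common value is $0$, then by (5.1) $\pi$ is supported on this graph. So we may scale the common value to $1$.

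Let $h$ be the restriction of $a$ to $Z$, and put
$$\mu^\pm=a_{q^\pm},\qquad\theta=\phi(W),\qquad\lambda=\phi(\emptyset)-1.$$
Then $b=1+\lambda$, $a_u=a_v=\lambda\ge0$ and $a(W)=1+\lambda-\theta$. From (5.1) we read off the following conditions.

| State | Consequence |
|---|---|
| $\{u\}$, $\{v\}$ | $h\in\mathcal A(Z)$ and $\mu^\pm\le1$ |
| $\{u,v\}$ | $\beta\ge\lambda$ |
| $\emptyset$ | $\mu^++\mu^-\le1+\lambda$ |
| $W$ | $h_z\le\theta$ |
| $W\setminus\{w_i\}$ | $1=a_{d_i}\le\theta+a_{w_i}$ |

Summing the last line over $i$ gives $\lambda\ge48(1-\theta)$. Thus Lemma 5.3 applies for every $w\in W$.

Average the inequalities (5.4) with weights $a_w/a(W)$, or with arbitrary weights if $a(W)=0$, and add $0\le(\beta-\lambda)t$. The result is exactly $\pi$ with its terms on $T$ dropped. It has rank at most $\rho+2$.

Finally, restore the $m$ nodes of $T$ one at a time by Lemma 2.1. This is possible because $G_\ell\ominus i$ is contained in $P\cup W$ for every $i\in T$. Hence $\pi$ has rank at most $m+\rho+2=k^*$. □

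**Theorem 5.5.** *Let $G$ be the graph constructed above from a gadget of order $\rho$ and density $\frac34<\kappa\le\frac78$. For every $\ell\ge0$,*
$$r(G_\ell)=r_0(G_\ell)=\begin{cases}m+\rho+2&\text{if }(4\kappa-3)\ell\le1,\\ m+\rho+3&\text{otherwise.}\end{cases}$$

**Proof.** Lemma 5.1 gives the lower bounds for $r$. Lemma 5.4 gives the first upper bound for $r_0$ when $\ell\ge1$. In particular it applies to $\ell=1$. Lemma 3.1 then gives $r_0(G_0)\le k^*$, and $r_0(G_\ell)\le k^*+1$ for all $\ell$. □

## 6. Prescribing the delay

It remains to choose the density.

**Theorem 6.1.** *There is a constant $k_0$ such that, for all integers $k\ge k_0$ and $L\ge0$, some graph $G$ with $O(k(L+1))$ nodes has an edge for which*
$$r(G_\ell)=r_0(G_\ell)=\begin{cases}k&\text{if }\ell\le L,\\ k+1&\text{if }\ell>L.\end{cases}\tag{6.1}$$
*Moreover, for every $L\ge2$, (6.1) holds for some $k=O(\log L)$ and some graph with $O(\log^2L)$ nodes.*

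**Proof.** First let $L\ge2$. By Theorem 5.5, we need a gadget of order $\rho=k-m-2$ whose density satisfies
$$\frac34+\frac1{4(L+1)}<\kappa\le\frac34+\frac1{4L}.\tag{6.2}$$
Put $k_0=m+7$, so that $\rho\ge5$. Take the composite gadget with $n=4L$ made from $3L+1$ copies of $K_{\rho-2}$ and $L-1$ copies of $K_{\rho-3}$. It has density $\frac34+\frac1{4L}$ and $O(\rho L)$ nodes.

For $L\in\{0,1\}$, take the graph built for $L=2$, subdivide its edge $2-L$ times, and choose an edge of the resulting path.

For the last statement, let $d=\lceil\log_2(4L(L+1))\rceil$. The interval (6.2) contains a multiple of $2^{-d}$. We show by induction on $d$ that every such multiple $\kappa\in[0,1]$ is the density of a gadget of order $2d+3$ with $O((d+1)^2)$ nodes.

For $d=0$, use $K_2$ or $K_3$. For $d>0$, write $\kappa=(\kappa'+\varepsilon)/2$, where $\varepsilon\in\{0,1\}$ and $\kappa'\in[0,1]$ is a multiple of $2^{-(d-1)}$. Take $n=2$. Let $R_1$ be the gadget of order $2d+1$ and density $\kappa'$ given by induction, and let $R_2=K_{2d+\varepsilon}$. This step adds at most $2d+4$ nodes. □

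**Remark 6.2.** Two extensions follow at once.

- Theorem 6.1 also holds for the Sherali–Adams rank. The functions in Lemma 2.2 certify membership in level $k$ of that hierarchy, and this level is contained in $N^k(G)$ [6,9].
- At an inner node of a path, both stretching and star subdivision coincide with odd subdivision. So does clique subdivision in a clique of size two. Hence each of the four operations studied in [1] can raise the rank after an arbitrarily long delay.

**Remark 6.3.** Corollary 3.6 of [1] states that lifting an inequality $\pi$ through an odd subdivision preserves its rank. Its proof uses the lifting coefficient computed from the relaxation at level $r_\sharp(\pi)$. This choice matters: Wolsey's coefficient, computed from the stable set polytope, need not preserve the rank, even on an arbitrarily long path.

To see this, assume (6.1) with $L\ge1$, and let $\bar\pi$ be a facet of $\mathrm{STAB}(G_{L+1})$ of $N$-rank $k+1$. Its common coefficient $\beta$ on the inner nodes of the path is positive, since $G-[u,v]$ is an induced subgraph of $G_L$. Remove two adjacent inner nodes and lower the right-hand side by $\beta$. This gives an inequality $\pi$ valid for $\mathrm{STAB}(G_L)$, and hence of $N_\sharp$-rank at most $k$. Some stable set tight for $\bar\pi$ avoids both removed nodes, because $\bar\pi$ is not their edge inequality. So Wolsey's coefficient for $\pi$ is exactly $\beta$, and its lifting is $\bar\pi$.

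The constant $k_0$ comes from the finiteness argument in (5.2), and we have not computed it. We do not know the least rank at which arbitrarily long delays occur, or the largest delay possible on $n$ nodes. Our lower bounds depend on large cliques having large rank, so they leave the corresponding question for $N_+$ open.

## References

[1] N.E. Aguilera, M.S. Escalante, P.G. Fekete, On the facets of lift-and-project relaxations under graph operations, Discrete Appl. Math. 164 (2014) 360–372.

[2] Y.H. Au, L. Tunçel, On rank-monotone graph operations and minimal obstruction graphs for the Lovász–Schrijver SDP hierarchy, arXiv:2401.01476.

[3] Y.H. Au, L. Tunçel, Stable set polytopes with rank $|V(G)|/3$ for the Lovász–Schrijver SDP operator, arXiv:2501.07413.

[4] Y.H. Au, L. Tunçel, A computational search for minimal obstruction graphs for the Lovász–Schrijver SDP hierarchy, arXiv:2505.24735.

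[5] V. Chvátal, On certain polytopes associated with graphs, J. Combin. Theory Ser. B 18 (1975) 138–154.

[6] M. Laurent, A comparison of the Sherali–Adams, Lovász–Schrijver, and Lasserre relaxations for 0–1 programming, Math. Oper. Res. 28 (2003) 470–496.

[7] L. Lipták, L. Lovász, Critical facets of the stable set polytope, Combinatorica 21 (2001) 61–88.

[8] L. Lipták, L. Tunçel, The stable set problem and the lift-and-project ranks of graphs, Math. Program. B 98 (2003) 319–353.

[9] L. Lovász, A. Schrijver, Cones of matrices and set-functions and 0–1 optimization, SIAM J. Optim. 1 (1991) 166–190.

[10] A.R. Mahjoub, On the stable set polytope of a series–parallel graph, Math. Program. 40 (1988) 53–57.

[11] H.D. Sherali, W.P. Adams, A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems, SIAM J. Discrete Math. 3 (1990) 411–430.

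[12] L.A. Wolsey, Further facet generating procedures for vertex packing polytopes, Math. Program. 11 (1976) 158–163.
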